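# A Short Convergence Proof for the Adaptive Monte Carlo Metropolis-Hastings Algorithm When the Resampling Bias Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang (2011) states that the adaptive Monte Carlo Metropolis-Hastings (AMCMH) algorithm is ergodic and obeys a weak law of large numbers. His conditions are that the prior and the unnormalized likelihood are bounded away from 0 and ∞, and that the proposal dominates a multiple of the posterior. We give a short proof of both conclusions under these conditions, provided the bias of the resampling step vanishes. The proof uses one contraction inequality and the strong law for bounded martingale differences. It covers exact resampling, a reweighted estimator with any number of equilibrium draws, and the original estimator with a growing number of independent equilibrium draws. Some proviso is necessary: for the original estimator with a fixed number $m$ of draws, both conclusions can fail, whatever $m$ is.

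## The problem

Let $\Theta$ be a Borel subset of a Euclidean space. Consider a model and its posterior,

$$f(y|\theta)=\frac{g(y,\theta)}{\kappa(\theta)},\quad y\in\mathcal X,\qquad\qquad p(\theta)=\frac{f(x|\theta)\pi(\theta)}{Z},\quad \theta\in\Theta,$$

where $x$ is the observation, $\pi$ is the prior density and $\kappa$ cannot be computed. A Metropolis-Hastings (MH) move from $\theta$ to $\vartheta$ needs the ratio $R(\theta,\vartheta)=\kappa(\theta)/\kappa(\vartheta)$. AMCMH estimates it by resampling from auxiliary samples stored earlier in the run.

Liang's main result, his Theorem 6, asserts that under conditions $(A_1)$–$(A_3)$ below:

(i) the law of the draw $\theta_t$ converges to $p$ in total variation;

(ii) $n^{-1}\sum_{t=1}^n h(\theta_t)\to\int h\,dp$ in probability for every bounded measurable $h$.

The statement has two readings. The resampled points may be taken to follow $f(\cdot|\vartheta)$ exactly. This appears to be the intention, since the talk contrasts its estimator with others that are unbiased only asymptotically. On this reading we prove (i) and (ii) under $(A_1)$–$(A_3)$ alone.

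If the points are instead resampled from stored samples of fixed size, as the algorithm is printed, **the statement is false** (Theorem 7). Our proof then bounds the error, and it gives (i) and (ii) after either of two small changes to the algorithm (Corollary 6).

*Liang, F. (2011). An adaptive Monte Carlo Metropolis-Hastings algorithm for Bayesian inference of spatial autologistic models. Talk, January 3, 2011.*

## Coupling Approach

Liang's route has three preparatory steps: each adaptive kernel has a stationary law, the kernels are asymptotically simultaneously uniformly ergodic, and the adaptation diminishes. Two general theorems, modeled on the coupling arguments of Roberts and Rosenthal (2007), then give (i) and (ii). The talk omits the proofs, and we have not seen the manuscript of Liang and Song on which it is based.

Fort, Moulines and Priouret (2011) give a general theory for kernels with varying stationary laws, in which the convergence of those laws is a further step. From this line of work we take the idea of looking back a fixed number of iterations.

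*Roberts, G.O. and Rosenthal, J.S. (2007). J. Appl. Probab., 44, 458–475.*
*Fort, G., Moulines, E. and Priouret, P. (2011). Ann. Statist., 39, 3262–3289.*

## Poisson Equation Approach

Atchadé, Lartillot and Robert (2008) prove a strong law for another sampler that learns $\kappa$ as it runs. They solve the Poisson equation for each adaptive kernel and control how the solution changes. Laitinen and Vihola (2024) give an accessible account of this method for kernels with a common stationary law.

*Atchadé, Y.F., Lartillot, N. and Robert, C.P. (2008). arXiv:0804.3152.*
*Laitinen, P. and Vihola, M. (2024). arXiv:2408.14903.*

## Perturbation Approach

An approximate chain can also be compared directly with the exact one. Conrad et al. (2016, Theorem B.1) do so for adaptive chains. For Markov chains, a Doeblin condition and a uniform one-step error give a bound in one line; see Johndrow and Mattingly (2017, Proposition 3).

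Lemma 1 below is a variant of that bound. It allows a non-Markov process, and it averages the error under $p$ instead of taking a supremum. The averaging is what shortens our proof. The estimator of $R$ has to be studied only at one fixed pair $(\theta,\vartheta)$ at a time, although the current state is correlated with the stored samples.

*Conrad, P.R., Marzouk, Y.M., Pillai, N.S. and Smith, A. (2016). J. Amer. Statist. Assoc.; arXiv:1402.1694.*
*Johndrow, J.E. and Mattingly, J.C. (2017). arXiv:1706.02040.*

## AMCMH: Algorithm Setting

- $Q(\theta,\vartheta)$ is the Lebesgue density of the proposal. Proposals outside $\Theta$ are rejected.
- $P$ is the exact MH kernel. Its acceptance probability is $\alpha=1\wedge r$, where $r(\theta,\vartheta)=p(\vartheta)Q(\vartheta,\theta)/\{p(\theta)Q(\theta,\vartheta)\}$.
- $T_t$ consists of $0$ and the times $i\le t$ at which $\theta_i$ is a newly accepted proposal. At each such time a *block* $y_i$ of $m(i)$ auxiliary points is drawn and stored. Liang takes $m(i)\equiv m$.
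- $I_t(\vartheta)=\{i\in T_t:\|\theta_i-\vartheta\|\le\eta\}$, for a fixed $\eta>0$.
- $\mathcal F_t$ is the history through iteration $t$. The field $\mathcal G_t$ is that history just before a block is drawn at time $t$, so it includes $\theta_t$ and $T_t$.

We write $\mu(u)=\int u\,d\mu$ and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, and $\mathcal L$ denotes a law.

## AMCMH: Algorithm

1. Propose $\vartheta\sim Q(\theta_t,\cdot)$ and put $J=I_t(\vartheta)\cup\{\max T_t\}$.
2. For each $i\in J$, independently, produce points $z_1^{(i)},\dots,z_{m_0}^{(i)}$ and a weight $c_i$, from a law determined by $(i,\theta_i,y_i,\vartheta)$. With $\theta=\theta_t$, compute

$$W_i=\frac1{m_0}\sum_{j=1}^{m_0}\frac{g(z_j^{(i)},\theta)}{g(z_j^{(i)},\vartheta)},\qquad \widehat R=\frac{\sum_{i\in J}c_iW_i}{\sum_{i\in J}c_i}. \tag{1}$$

3. Accept $\vartheta$ with probability $\tilde\alpha=1\wedge(r\widehat R/R)$, an expression in which $\kappa$ cancels.
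4. On acceptance, set $\theta_{t+1}=\vartheta$ and store a new block $y_{t+1}$. On rejection, set $\theta_{t+1}=\theta_t$.

With $c_i=1$, formula (1) is Liang's estimator (4).

## AMCMH: On resampling

Like Liang, we require the auxiliary points to be drawn at equilibrium: given $\mathcal G_i$, each point of $y_i$ has law $f(\cdot|\theta_i)$. Put $w_i(y)=g(y,\vartheta)/g(y,\theta_i)$. We consider three schemes for step 2.

- **Exact.** Here $c_i=1$, and for each fixed $\vartheta$ every $z_j^{(i)}$ has law $f(\cdot|\vartheta)$ given $\mathcal G_i$.
- **Printed.** Here $c_i=1$, and every $z_j^{(i)}$ is picked from $y_i$ with probabilities proportional to $w_i$.
- **Weighted.** The points are picked as in the printed scheme, and $c_i$ is the average of $w_i$ over $y_i$.

The last choice is the known proper weighting of a resampled particle (Martino, Elvira and Camps-Valls, 2017).

A single number measures the bias of a scheme. Let $X_i=c_i(W_i-R)$, and let $b_i$ be finite constants such that, for each fixed pair $(\theta,\vartheta)$,

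$$\big|E[X_i\mid\mathcal G_i]\big|\le b_i\quad\text{on }\{i\in T_i\}. \tag{2}$$

The expectation is over the block and one resampling from it. Put $b=\limsup_i b_i$. For the exact scheme we may take $b_i=0$, because

$$\int \frac{g(z,\theta)}{g(z,\vartheta)}\,f(z|\vartheta)\,dz=R(\theta,\vartheta).$$

*Martino, L., Elvira, V. and Camps-Valls, G. (2017). arXiv:1704.02771.*

## Ergodicity

The first two lemmas hold for any adapted process $(\theta_t)$.

**Lemma 1.** Let $P$ be a Markov kernel with $pP=p$ and $P(\theta,\cdot)\ge\epsilon p$ for all $\theta$, where $\epsilon>0$. Let $\rho\ge0$ be a nonrandom measurable function. Suppose that for $s\le t<s+k$ and all measurable $A$,

$$\Pr(\theta_{t+1}\in A\mid\mathcal F_t)\ge\max\{\epsilon p(A),\ P(\theta_t,A)-\rho(\theta_t)\}.$$

Then $\|\mathcal L(\theta_{s+k})-p\|\le(1-\epsilon)^k+p(\rho)/\epsilon$.

*Proof.* Put $\delta_t=\|\mathcal L(\theta_t)-p\|$ and $u=\max\{\epsilon p(A),P(\cdot,A)-\rho\}$. Since $P(\cdot,A)\le1-\epsilon p(A^c)=\epsilon p(A)+1-\epsilon$, the values of $u$ lie in an interval of length $1-\epsilon$. Hence

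$$\Pr(\theta_{t+1}\in A)\ge E\,u(\theta_t)\ge p(u)-(1-\epsilon)\delta_t\ge p(A)-p(\rho)-(1-\epsilon)\delta_t .$$

The supremum over $A$ gives $\delta_{t+1}\le(1-\epsilon)\delta_t+p(\rho)$. Iterate, starting from $\delta_s\le1$. ∎

## Weak Law of Large Numbers

Put $\Delta_{s,k}=E\|\mathcal L(\theta_{s+k}\mid\mathcal F_s)-p\|$. The next estimate is a form of the standard mixingale argument (Andrews, 1988).

**Lemma 2.** For measurable $h:\Theta\to[0,1]$ and $n\ge k\ge1$,

$$E\Big|\frac1n\sum_{t=1}^nh(\theta_t)-p(h)\Big|\le\frac kn+\sqrt{\frac{2k}n}+\frac1n\sum_{s=0}^{n-k}\Delta_{s,k}.$$

*Proof.* The terms with $t<k$ contribute at most $k/n$. For $t\ge k$ put $H_t=h(\theta_t)-E[h(\theta_t)\mid\mathcal F_{t-k}]$. Then $|H_t|\le1$, and $E[H_tH_{t'}]=0$ when $|t-t'|\ge k$. So $E(\sum_{t=k}^nH_t)^2\le2kn$. Finally, $E|h(\theta_t)-H_t-p(h)|\le\Delta_{t-k,k}$. ∎

*Andrews, D.W.K. (1988). Econometric Theory, 4, 458–467.*

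## Assumptions

These are Liang's conditions.

$(A_1)$ The kernel $P$ is irreducible and aperiodic, and $pP=p$.

$(A_2)$ For some finite $M$, we have $f(x|\theta)\pi(\theta)\le M\,Q(\vartheta,\theta)$ for all $\theta,\vartheta\in\Theta$.

$(A_3)$ The functions $\pi$ and $g$ have positive lower bounds and finite upper bounds.

The algorithm evaluates $g$ at auxiliary points, so we read the bounds on $g$ as holding throughout $\mathcal X\times\Theta$. Define

$$K=\frac{\sup g}{\inf g},\qquad \epsilon=\frac{Z}{MK^2}.$$

In all three schemes, $R$, $W_i$, $c_i$ and $\widehat R$ lie in $[1/K,K]$. In particular $|X_i|\le K^2$.

## Minorization of AMCMH Kernels

**Lemma 3.** Under $(A_1)$–$(A_3)$, we have $P(\theta,\cdot)\ge\epsilon p$ for all $\theta$, and

$$\Pr(\text{the next proposal lies in }A\text{ and is accepted}\mid\mathcal F_t)\ge\epsilon p(A),\qquad |\tilde\alpha-\alpha|\le|\widehat R/R-1| .$$

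*Proof.* For any $u>0$, the number $1\wedge(ru)$ lies between $\alpha$ and $u\alpha$. Taking $u=\widehat R/R\ge K^{-2}$ gives the last claim, and also $\tilde\alpha\ge\alpha/K^2$. By $(A_2)$, applied in both directions,

$$Q(\theta,\vartheta)\alpha(\theta,\vartheta)=\min\Big\{Q(\theta,\vartheta),\ p(\vartheta)\frac{Q(\vartheta,\theta)}{p(\theta)}\Big\}\ge\frac ZM\,p(\vartheta).$$

Integrating over $\vartheta\in A$ gives the other two claims. ∎

## One-step error of AMCMH Kernels

We use the martingale strong law: if $D_i$ are uniformly bounded martingale differences, then $\sum_{i\le s}D_i=o(s)$ almost surely.

**Lemma 4.** Assume $(A_1)$–$(A_3)$ and fix $k\ge1$. There are functions $\rho_s\ge0$ on $\Theta$, determined by $\mathcal F_s$, such that $\limsup_sE\,p(\rho_s)\le K^2b$ and

$$\Pr(\theta_{t+1}\in A\mid\mathcal F_t)\ge P(\theta_t,A)-\rho_s(\theta_t),\qquad s\le t<s+k. \tag{3}$$

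*Proof.* Let $N_s=|I_s(\vartheta)|$. For $s\le t<s+k$, the set $J$ consists of $I_s(\vartheta)$ and at most $k$ other indices. Hence

$$\Big|\frac{\widehat R}R-1\Big|=\frac{|\sum_{i\in J}X_i|}{R\sum_{i\in J}c_i}\le K^2\,\frac{|\sum_{i\in I_s(\vartheta)}X_i|+kK^2}{1\vee N_s}=:Y_s(\theta,\vartheta). \tag{4}$$

Note that $Y_s\le(k+1)K^4$. Let $e_s(\theta,\vartheta)$ be the mean of $Y_s(\theta,\vartheta)$ over the resampling, with the stored blocks held fixed. This function is determined by $\mathcal F_s$. Put

$$\rho_s(\theta)=\int_\Theta Q(\theta,\vartheta)e_s(\theta,\vartheta)\,d\vartheta .$$

By Lemma 3 and (4), $E[\,|\tilde\alpha-\alpha|\mid\mathcal F_t,\vartheta]\le e_s(\theta_t,\vartheta)$. AMCMH and $P$ use the same proposal, so (3) follows.

Now fix a pair $(\theta,\vartheta)$ with $\vartheta$ in the support of $p$, so that $\beta=\epsilon\,p\{\theta':\|\theta'-\vartheta\|\le\eta\}>0$. To evaluate $E\,e_s(\theta,\vartheta)$, give each block, when it is created, one extra independent resampling for this pair, and compute $X_i$ from it. Then $E\,e_s(\theta,\vartheta)=E\,Y_s(\theta,\vartheta)$ for every $s$. The extra draws do not affect the run, so (2) still holds when the earlier ones are added to $\mathcal G_i$.

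The indicator $\xi_i$ of the event $\{i\in I_i(\vartheta)\}$ is $\mathcal G_i$-measurable, and $E[\xi_{i+1}\mid\mathcal F_i]\ge\beta$ by Lemma 3. Apply the martingale strong law to $\xi_i$ and to $\xi_iX_i$, each centered at its conditional mean. Almost surely,

$$N_s=\sum_{i\le s}\xi_i\ge\beta s-o(s),\qquad\Big|\sum_{i\le s}\xi_iX_i\Big|\le\sum_{i\le s}\xi_ib_i+o(s).$$

Therefore $\limsup_sY_s(\theta,\vartheta)\le K^2b$ almost surely.

Since $p>0$ on $\Theta$, Lebesgue-almost every $\vartheta\in\Theta$ lies in the support of $p$. As $Y_s$ is uniformly bounded, we may apply the reverse Fatou lemma, first to the expectation and then to the measure $p(\theta)Q(\theta,\vartheta)\,d\theta\,d\vartheta$. This gives $\limsup_sE\,p(\rho_s)\le K^2b$. ∎

## Convergence of AMCMH Algorithm

**Theorem 5.** Assume $(A_1)$–$(A_3)$, and let $b$ be as in (2). For every starting point and every measurable $h:\Theta\to[0,1]$,

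$$\limsup_{t\to\infty}\|\mathcal L(\theta_t)-p\|\le\frac{K^2b}\epsilon,\qquad\limsup_{n\to\infty}E\Big|\frac1n\sum_{t=1}^nh(\theta_t)-p(h)\Big|\le\frac{K^2b}\epsilon. \tag{5}$$

In particular, (i) and (ii) hold whenever $b=0$, and so they hold for the exact scheme.

*Proof.* Fix $k$ and condition on $\mathcal F_s$, which makes $\rho_s$ nonrandom. Lemmas 3 and 4 supply the hypotheses of Lemma 1. Taking expectations in its conclusion gives

$$\limsup_s\Delta_{s,k}\le(1-\epsilon)^k+K^2b/\epsilon .$$

The right side bounds the first limit in (5), because $\|\mathcal L(\theta_{s+k})-p\|\le\Delta_{s,k}$. It bounds the second by Lemma 2. Let $k\to\infty$. For (ii), rescale a bounded $h$ to take values in $[0,1]$. ∎

This completes the proof of Liang's theorem for exact resampling. The other two schemes need only a computation of $b$.

**Corollary 6.** Assume $(A_1)$–$(A_3)$, with auxiliary points drawn at equilibrium.

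(a) The weighted scheme satisfies (i) and (ii) for any block sizes, even if the points within a block are dependent.

(b) Suppose the points of $y_i$ are independent given $\mathcal G_i$. The printed scheme satisfies (i) and (ii) if $m(i)\to\infty$. If $m(i)\equiv m$, both limits in (5) are at most $K^7/(\epsilon m)$.

*Proof.* Condition on $\mathcal G_i$ and put $v=g(\cdot,\theta)/g(\cdot,\vartheta)$. Let $C$ and $D$ be the averages of $w_i$ and $w_i(v-R)$ over the block. Given the block, $W_i-R$ has mean $D/C$. Also

$$ED=\frac{\kappa(\theta)}{\kappa(\theta_i)}-R\,\frac{\kappa(\vartheta)}{\kappa(\theta_i)}=0 .$$

In the weighted scheme $c_i=C$, so $EX_i=ED=0$. In the printed scheme, independence and the Cauchy-Schwarz inequality give

$$|EX_i|=\Big|E\Big[D\Big(\frac1C-\frac1{EC}\Big)\Big]\Big|\le K^2\sqrt{\operatorname{Var}D\,\operatorname{Var}C}\le\frac{K^5}{m(i)} .$$

Apply Theorem 5. ∎

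The last display is the classical bias bound for self-normalized importance sampling.

*Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A.M. (2017). Statist. Sci., 32; arXiv:1511.06196, Theorem 2.1.*

## A Two-Point Model

**Theorem 7.** For each $\eta>0$ there is a model satisfying $(A_1)$–$(A_3)$, and a set $B\subset\Theta$, with the following property. For all fixed $m$ and $m_0$, the printed scheme with independent equilibrium draws has

$$\liminf_{t\to\infty}\Pr(\theta_t\in B)\ge p(B)+\frac2{108m+3}.$$

Both (i) and (ii) therefore fail, and the order $1/m$ in Corollary 6(b) cannot be improved.

*Proof.* Take $\Theta=[0,\eta]$, $B=[\eta/2,\eta]$, $\mathcal X=\{0,1\}$ and $x=0$. Let the prior and the proposal be uniform on $\Theta$. Put $g(y,\theta)=3^y$ for $\theta\in B$, and $g(y,\theta)=1$ otherwise. Then $(A_1)$–$(A_3)$ hold. Since $\kappa=4$ on $B$ and $\kappa=2$ off $B$, we have $p(B)=1/3$.

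Every stored block is used at every step, and $\tilde\alpha=1\wedge\widehat R$. A proposal has $\widehat R\ge1$, and is accepted, unless it goes from $B^c$ to $B$. In that case $\widehat R\le1$ is an average of terms $3^{-z}$. Given $\mathcal F_t$, such a proposal is accepted with probability

$$a_t=\frac1{|T_t|}\sum_{i\in T_t}V_i,$$

where $V_i$ is the mean of $3^{-z}$ when $z$ is resampled from $y_i$ for some $\vartheta\in B$.

If $\theta_i\in B$, the resampling is uniform and $E[V_i\mid\mathcal G_i]=\frac14+\frac34\cdot\frac13=\frac12$.

If $\theta_i\notin B$, then $V_i=1/C$, where $C$ is the block average of $3^y$. Here $EC=2$, $\operatorname{Var}C=1/m$ and $C\le3$. The identity

$$\frac1C=\frac12+\frac{2-C}4+\frac{(2-C)^2}{4C}$$

gives $E[V_i\mid\mathcal G_i]\ge\frac12+\frac1{12m}$.

All proposals in $B^c$ are accepted. So almost surely $t/2+o(t)$ of the blocks stored by time $t$ have $\theta_i\notin B$, while $|T_t|\le t+1$. The martingale strong law gives

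$$\liminf_ta_t\ge a:=\frac12+\frac1{24m}\quad\text{almost surely.}$$

By bounded convergence, $q_t=\Pr(\theta_t\in B)$ satisfies

$$q_{t+1}=\tfrac12q_t+\tfrac12E\big[a_t\mathbf 1\{\theta_t\notin B\}\big]\ge\tfrac a2+\tfrac{1-a}2\,q_t-o(1).$$

Hence $\liminf_tq_t\ge a/(1+a)=\frac13+\frac2{108m+3}$, which contradicts (i). If (ii) held for $h=\mathbf 1_B$, bounded convergence would give $n^{-1}\sum_{t\le n}q_t\to1/3$, which is also impossible. ∎

## Spatial Autologistic Model

In Liang's application, $\mathcal X$ is finite, $\Theta=[-1,1]\times[0,1]$, the prior is uniform, and $g$ is positive and continuous in $\theta$. Conditions $(A_1)$–$(A_3)$ then hold for any proposal density bounded below on $\Theta\times\Theta$, such as a Gaussian random walk.

With equilibrium draws, the weighted scheme therefore converges to the posterior for every $m$. It needs no further simulation, because $c_i$ is the average of weights already computed for the resampling. Theorem 7 concerns a different model and does not measure the bias in Liang's numerical results.

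## Discussion

- The proof uses no stationary law or mixing bound for the adaptive kernels, no coupling, and no Poisson equation. None of Liang's Theorems 1–5 is needed. In place of diminishing adaptation, we use only that $k$ iterations add at most $k$ blocks.
- Averaging the error under $p$ removes any need for a uniform law of large numbers. Thus $\Theta$ need not be compact, $g$ and $Q$ need not be continuous, and $Q$ need not be bounded above.
- Storing more blocks removes the variance of the printed estimator, but the bias of each block remains. Corollary 6 removes that bias by reweighting the blocks or by letting them grow.
- Equilibrium of the auxiliary draws is a hypothesis here, as it is in the talk. We do not analyze the talk's procedure for starting each auxiliary chain from the previous block. The constants in (5) can be exponentially large in the lattice size, and we make no claim about practical rates.
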